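# How many projections does a conic least-squares problem require? Sharp bounds for deterministic black-box methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malick's dual algorithm projects a point onto the intersection of a closed convex cone $\mathcal K$ with $m$ hyperplanes, using $\mathcal K$ only through projections onto it. We determine how far this algorithm can be improved by deterministic methods that accept every cone. These methods may project arbitrary points, and may use all derivatives of the projection at points outside $\mathcal K$.

Consider normalized problems that satisfy the Slater condition, with $m\ge4$ constraints and dual condition number at most $\kappa\in[16,\infty]$. Put $N=\min\{m,\sqrt\kappa\}$. We prove that the best worst-case error after $k$ projections is
$$\frac{\Theta(1)}{\min\{k,N\}}\,e^{-\Theta(k/N)} .$$
For each method, a single problem of dimension $O(m)$ forces this linear rate for ever. Hence no such method converges superlinearly for all cones. The upper bound is reached by dual methods without derivatives of the projection.

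**Key-words:** Conic least-squares, oracle complexity, lower bounds, Moreau decomposition, Lagrangian duality, cutting planes.

## 1 Introduction, motivation

### 1.1 To count projections

The conic least-squares problem is
$$\min\ \tfrac12\|x-c\|^2\quad\text{subject to}\quad \mathcal Ax=b,\ \ x\in\mathcal K, \tag{1}$$
where $\mathcal K\subset\mathbb R^p$ is a closed convex cone and $\mathcal A:\mathbb R^p\to\mathbb R^m$ is linear. Malick [Mal01, Algorithm 5.3] solves it by running BFGS on a differentiable dual function. Each evaluation takes one projection onto $\mathcal K$, at a point of the form $c+\mathcal A^*y$. He gives a convergence theorem under the Slater condition, with no rate, and proposes to look for a superlinear version based on second-order information.

For the semidefinite cone this has been done. The semismooth Newton method is locally quadratically convergent on nondegenerate problems ([QS06], [HM11]). Its analysis needs regularity of the projection, which already deteriorates for slices of that cone [CMS25]. For a general cone, three improvements remain conceivable: replace BFGS, use derivatives of the projection, or project points outside $c+\operatorname{range}\mathcal A^*$, as alternating direction methods do.

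This paper has two goals:

1. to prove a lower bound that covers all three improvements;
2. to match it, up to absolute constants in the prefactor and the exponent, using only the first.

The closest earlier results we know are of two kinds. Nemirovski and Yudin [NY83, Chap. 7] show that minimizing a smooth strongly convex function of $m$ variables takes $\min\{m,\sqrt\kappa\}\log(1/\varepsilon)$ local evaluations, up to a logarithmic factor. This does not cover projections of arbitrary points, each of which solves a global optimization problem.

The other kind includes lower bounds for proximal oracles [WS16], for affinely constrained problems [OX21] and for second-order methods [ASS19]. Like the classical example in [Nes04], these uncover a few new coordinates per call, so they need a dimension that grows with the number of calls. Here the number of calls may be arbitrarily larger than both $m$ and $p$.

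Section 2 sets up the hard problems, and Section 3 proves the lower bound. Section 4 gives the matching algorithms. Section 5 draws a consequence and lists the limits of the result.

### 1.2 Basic notation and terminology

We write $\mathbb B$ for the closed unit ball, $p_{\mathcal K}$ for the projection onto $\mathcal K$, and $\mathcal K^\circ$ for the polar cone. For $t\in\mathbb R$, $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. Moreau's theorem says that $x=p_{\mathcal K}(z)$ if and only if
$$x\in\mathcal K,\qquad z-x\in\mathcal K^\circ,\qquad\langle x,z-x\rangle=0 .$$

Put
$$x(y)=p_{\mathcal K}(c+\mathcal A^*y),\qquad f(y)=\tfrac12\|x(y)\|^2-\langle b,y\rangle .$$
We use the following facts from [Mal01, Theorems 4.1, 4.2 and 5.2].

- The Lagrangian $\frac12\|x-c\|^2-\langle y,\mathcal Ax-b\rangle$ attains its minimum over $\mathcal K$ at $x(y)$, with value $\frac12\|c\|^2-f(y)$.
- The function $f$ is convex and differentiable, with $\nabla f(y)=\mathcal Ax(y)-b$.
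- If $y^*$ minimizes $f$, then $x^*=x(y^*)$ solves (1), and there is no duality gap.

### 1.3 Formulation

Let $\mathcal C(m,\kappa)$ be the class of problems (1) with $m$ constraints, in any dimension, such that:

- $\|\mathcal A\|\le1$, so that $\nabla f$ is 1-Lipschitz;
- some feasible point lies in the interior of $\mathcal K$ (the Slater condition);
- $f$ has a minimizer $y^*$ with $\|y^*\|\le1$;
- $f$ is $(1/\kappa)$-strongly convex.

We allow $\kappa=\infty$, which removes the last condition.

A *black-box method* is a deterministic procedure that knows $c,\mathcal A,b,\kappa$, computes for free, and learns about $\mathcal K$ only through *calls*. A call at a point $z\in\mathbb R^p$ returns $p_{\mathcal K}(z)$. If $z\notin\mathcal K$, it also returns the germ of $p_{\mathcal K}$ at $z$, hence all its ordinary or generalized derivatives there. After $k$ calls the method proposes a point $x^k\in\mathbb R^p$.

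Some restriction on germs is needed, since the germ at $0$ determines $\mathcal K$. Ours does not exclude Newton methods, because under the Slater condition the identity is a Clarke Jacobian of $p_{\mathcal K}$ at every point of $\mathcal K$. The model thus contains the dual gradient, BFGS, semismooth Newton, Dykstra and alternating direction methods surveyed in [HM11].

**Theorem 1.1 (Lower bound)** *There is an absolute constant $\Gamma$ with the following property. For every integer $d\ge4$ and every black-box method, some problem of $\mathcal C(d,d^2)$ in $\mathbb R^{3d+2}$ gives*
$$\|x^k-x^*\|\ \ge\ \frac1{2d}\,e^{-\Gamma k/d}\qquad\text{for all }k\ge0. \tag{2}$$
*Only the cone depends on the method. If (2) is required only up to a given $k$, the cone can be taken polyhedral.*

Let $\varepsilon_k(m,\kappa)$ be the infimum, over black-box methods, of the supremum of $\|x^k-x^*\|$ over $\mathcal C(m,\kappa)$.

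**Theorem 1.2 (Optimal error)** *There are absolute constants $\gamma,\Gamma>0$ such that, for $m\ge4$, $16\le\kappa\le\infty$, $k\ge1$ and $N=\min\{m,\sqrt\kappa\}$,*
$$\frac{\gamma}{\min\{k,N\}}\,e^{-\Gamma k/N}\ \le\ \varepsilon_k(m,\kappa)\ \le\ \frac{\Gamma}{\min\{k,N\}}\,e^{-\gamma k/N}.$$
*The upper bound is reached by methods that project only points $c+\mathcal A^*y$ and ignore the germs.*

Equivalently, the number of calls needed for accuracy $\varepsilon\le1$ is of order
$$\min\{N,1/\varepsilon\}\,\log\Big(2+\frac1{N\varepsilon}\Big).$$

## 2 A moving candidate solution

We use a resisting oracle in the sense of [NY83]: the cone is built while the method runs. We keep a candidate solution and move it before each reply, by steps that shrink geometrically. The limit of the candidates will be the true solution.

### 2.1 The data

Fix $d\ge4$ and put $\omega=1/d$. Let $E=\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R$. We write $u=(u_0,u_1,u_2,u_3)$ for its elements, and $e_0,e_3$ for the unit vectors of its two scalar factors. The problem is posed in $E\times\mathbb R^d$, with
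$$c=\big((2\omega,0,0,1+\omega^2),0\big),\qquad \mathcal A(u,u')=\sqrt{1-\omega^2}\,u_2+\omega u',\qquad b=0,\qquad \mathcal K=\mathcal K_0\times\mathbb R^d. \tag{3}$$
A call for $\mathcal K$ amounts to a call for the cone $\mathcal K_0\subset E$, which remains to be chosen.

To vectors $P,Q\in\mathbb R^d$ of the same norm $r$ we attach the *candidate pair*
$$\hat x=(1,\,P,\,-\omega Q,\,\omega r^2),\qquad \hat s=(\omega r^2,\,-\omega P,\,Q,\,1).$$
It satisfies $\langle\hat x,\hat s\rangle=0$. Reversing the order of the four factors of $E$ and exchanging $P$ with $Q$ turns $\hat x$ into $\hat s$. We call this operation *the symmetry*.

**Lemma 2.1** *Suppose that $r=1$, that $\mathcal K_0$ has nonempty interior, and that $\hat x\in\mathcal K_0$ and $\hat s\in\mathcal K_0^\circ$. Then problem (3) belongs to $\mathcal C(d,d^2)$, and the component of $x^*$ in $E$ is $\omega\hat x$.*

**Proof.** We have $\mathcal A\mathcal A^*=I$. The Slater condition holds because $u'$ is free. The factor $\mathbb R^d$ contributes $\frac12\omega^2\|y\|^2$ to $f$, and $\mathcal K_0$ contributes a convex function. So $f$ is $d^{-2}$-strongly convex.

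For $y^*=\sqrt{1-\omega^2}\,Q$ we find $c+\mathcal A^*y^*=(\omega\hat x+\hat s,\ \omega y^*)$. Moreau's theorem gives $x(y^*)=(\omega\hat x,\omega y^*)$. Then $\mathcal Ax(y^*)=-\omega^2y^*+\omega^2y^*=0$, so $y^*$ minimizes $f$. $\square$

Define a rate $q$ and an integer $L$ by
$$\begin{array}{lll} q=1-2^{22}\omega,& L=\lceil 2^{-21}d\rceil&\text{if } d\ge2^{23},\\[2pt] q=1/(512\sqrt d),& L=1&\text{if } d<2^{23}.\end{array}$$
In both cases
$$q^L\le\tfrac14,\qquad q\ge \exp(-2^{27}/d). \tag{4}$$

The step lengths are $a_k=q^k\sqrt{1-q^2}$. Starting from $P_0=Q_0=0$, stage $k$ will set
$$P_{k+1}=P_k+a_kv_k,\qquad Q_{k+1}=Q_k+a_kw_k,$$
with unit vectors $v_k\perp P_k$ and $w_k\perp Q_k$. Thus $\|P_k\|^2=\|Q_k\|^2=1-q^{2k}$, and the limits $P_\infty,Q_\infty$ are unit vectors.

Within a stage we drop the index $k$ and mark the next stage by a subscript $+$. We identify $v$ with $(0,v,0,0)$ and $w$ with $(0,0,w,0)$, and we put $e=v+w$. The symmetry exchanges $v$ and $w$. We have
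$$\hat x_+=\hat x+a(v-\omega w)+\omega a^2e_3,\qquad \langle e,\hat x_+\rangle=\langle e,\hat s_+\rangle=a(1-\omega). \tag{5}$$

### 2.2 Slacks and margins

Each reply places a vector $x$ in $\mathcal K_0$ and a vector $s$ in $\mathcal K_0^\circ$. Later candidates must respect $\langle s,\hat x\rangle\le0$ and $\langle x,\hat s\rangle\le0$. We keep these inequalities with some room to spare.

Let $\beta=1/16$. The *slack* and the *margin* of a polar vector $s$ are
$$D=-\langle s,\hat x\rangle,\qquad R=\beta\,\frac aq\Big(\|s_1+\omega s_3P\|^2+\omega\|s_2-s_3Q\|^2+\frac{a^2}{q^2}s_3^2\Big)^{1/2}.$$
Those of a primal vector $x$ are given by the symmetry:
$$D=-\langle x,\hat s\rangle,\qquad R=\beta\,\frac aq\Big(\|x_2+\omega x_0Q\|^2+\omega\|x_1-x_0P\|^2+\frac{a^2}{q^2}x_0^2\Big)^{1/2}.$$

**Lemma 2.2** *Let $v\perp P$ and $w\perp Q$ be unit vectors. For a polar vector $s$, put $\zeta=|\langle s,v\rangle|+|\langle s,w\rangle|$. Then*
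$$a|\langle s,v\rangle|\le16qR,\qquad a|\langle s,w\rangle|\le16q\sqrt d\,R, \tag{6}$$
$$D_+\ge D-a\langle s,v-\omega w\rangle-16\omega qR, \tag{7}$$
$$R_+\le q(1+\omega)R+\beta\omega a\zeta. \tag{8}$$
*The symmetric inequalities hold for primal vectors.*

**Proof.** Put $Y_1=s_1+\omega s_3P$ and $Y_2=s_2-s_3Q$. Then $\langle s,v\rangle=\langle Y_1,v\rangle$ and $\langle s,w\rangle=\langle Y_2,w\rangle$, which gives (6). Inequality (7) follows from (5) and $a^2|s_3|\le16qR$.

For (8), let $t=qR/(\beta a)$, so that $a|s_3|\le t$. Since $a_+/q=a$,
$$\Big(\frac{R_+}{\beta a}\Big)^2=\|Y_1+\omega s_3av\|^2+\omega\|Y_2-s_3aw\|^2+a^2s_3^2\le t^2+2\omega t\zeta+(\omega+\omega^2)t^2 .$$
The right side is at most $((1+\omega)t+\omega\zeta)^2$. $\square$

To fix the germs, we place small sets in $\mathcal K_0^\circ$ rather than single vectors. A *patch* is a compact subset of $E\setminus\{0\}$ that is a union of closed balls of positive radius.

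A *state* consists of a finite list $\mathcal X$ of primal vectors that spans $E$, a finite list $\mathcal S$ of polar vectors, and a patch $N_s$ for each $s\in\mathcal S$. It is *admissible at stage $k$* if:

- **(a)** $\langle x,s'\rangle\le0$ for all $x\in\mathcal X$ and all $s'$ in the patches;
- **(b)** $\langle s',g\rangle\le\langle s,g\rangle$ whenever $s\in\mathcal S$, $s'\in N_s$, $g_0=1$ and $\|g\|\le4$;
- **(c)** $R<D$ for every vector of the two lists;
- **(d)** when $d\ge2^{23}$, the sum $\Phi$ of the ratios $R/D$ over both lists is at most $2^{-20}d$.

A closed convex cone is *compatible* with the state if it contains $\mathcal X$ and its polar contains the patches.

At stage $0$ the primal vector $-e_3$ has $D=1$ and $R=0$. We therefore obtain an admissible initial state by taking $\mathcal S$ empty and $\mathcal X$ a basis of $E$ close enough to $-e_3$.

## 3 The resisting cone

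### 3.1 How to move

After many calls, the move cannot be orthogonal to all earlier replies. We make it orthogonal only to the nearly tight ones, and use $\Phi$ to keep their number small. Freezing tight constraints in this way is an idea from discrepancy theory ([BF81], [LM15]). The next lemma is an elementary relative of the combinatorial Vaaler theorem [BP09].

**Lemma 3.1** *Let $F$ be a Euclidean space of dimension at least $d/2$. Let $\varphi_j$ be finitely many linear forms on $F$ with $\sum\|\varphi_j\|^2\le T$. Then some unit vector $v\in F$ satisfies*
$$\sum_j\varphi_j(v)^2\le4T/d,\qquad \max_j\varphi_j(v)^2\le16T/d^2 .$$

**Proof.** The quadratic form $\sum\varphi_j^2$ has trace at most $T$, so at most $d/4$ of its eigenvalues exceed $4T/d$. Hence it is bounded by $(4T/d)\|\cdot\|^2$ on a subspace $F'$ of dimension at least $d/4$.

If all the forms vanish at some unit vector of $F'$, take that vector. Otherwise $\{h\in F':|\varphi_j(h)|\le1\ \forall j\}$ is a polytope. At a vertex $h$, at least $\dim F'$ of the constraints are active. So $d/4\le(4T/d)\|h\|^2$, and $v=h/\|h\|$ works. $\square$

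**Proposition 3.2** *Consider an admissible state, a point $z\in E$, and at most $2L-1$ given vectors of $\mathbb R^d$. There are unit vectors $v\perp P,z_1$ and $w\perp Q,z_2$, with $v$ also orthogonal to the given vectors, such that*
$$R_++a|\langle u,e\rangle|<D_+\qquad\text{for every vector }u\text{ of the two lists}. \tag{9}$$
*When $d\ge2^{23}$, we can also require $\sum R_+/D_+\le2^{-20}d-2$.*

**Proof.** We write the estimates for polar vectors. Those for primal vectors follow by the symmetry. Note that $|\langle s,e\rangle|\le\zeta$.

*Case $d<2^{23}$.* There are at most three orthogonality conditions on $v$ and two on $w$. Take any unit vectors that satisfy them. By (6), $a\zeta\le R/16$. Then (7) and (8) give $D_+\ge D-R/8$ and $R_++a\zeta\le R/8$. So (9) follows from (c).

*Case $d\ge2^{23}$.* Put $\rho=R/D\in[0,1)$, and call a listed vector *tight* if $\rho>1/2$. By (d), at most $2^{-19}d$ vectors are tight. Add the conditions $v\perp u_1$ and $w\perp u_2$ for each tight $u$. The vectors $v$ and $w$ still range over subspaces of dimension at least $d/2$.

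For each polar vector, set
$$\xi=\sqrt d\,a\langle s,v\rangle/R,\qquad \eta=a\langle s,w\rangle/R .$$
If $R=0$, both scalar products vanish and we set $\xi=\eta=0$. For primal vectors, exchange $v$ and $w$. Each listed vector thus gives one linear form in $v$ and one in $w$, both of norm at most $16\sqrt d$ by (6).

Multiply these forms by $\sqrt\rho$ and apply Lemma 3.1 with $T=256\,d\,\Phi$, once for $v$ and once for $w$. We obtain
$$\sum\rho(\xi^2+\eta^2)\le2048\,\Phi,\qquad \rho\xi^2\le2^{-8},\qquad\rho\eta^2\le2^{-8}. \tag{10}$$
In particular $a\zeta/D=\rho(\sqrt\omega\,|\xi|+|\eta|)\le1/8$.

Let
$$\lambda=a\langle s,v-\omega w\rangle/D=\rho(\sqrt\omega\,\xi-\omega\eta).$$
Replacing $(v,w)$ by $(-v,-w)$ if necessary, we may assume that $\sum\rho\lambda\le0$, the sum running over both lists. Put $\sigma=\lambda+16\omega$. Then $|\sigma|\le1/4$, and (7) gives $D_+\ge(1-\sigma)D$.

We now check (9). A tight vector has $\zeta=0$, so
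$$R_+\le q(1+\omega)R<(1-16\omega)D\le D_+.$$
Any other vector satisfies $R_++a\zeta\le(\frac58+\omega)D<\frac34D\le D_+$.

It remains to bound the sum. Since $\lambda^2\le2\omega(\xi^2+\eta^2)$,
$$D/D_+\le1+\sigma+2\sigma^2\le1+\lambda+17\omega(1+\xi^2+\eta^2).$$
We also have $D/D_+\le4/3$, and (8) gives
$$R_+/D\le q\rho+2\omega\rho(1+\xi^2+\eta^2).$$
Therefore
$$R_+/D_+\le q\rho(1+\lambda)+20\,\omega\rho(1+\xi^2+\eta^2).$$
Summing, and using (10) and (d),
$$\sum R_+/D_+\le(q+2^{16}\omega)\Phi\le(1-2^{21}\omega)\,2^{-20}d=2^{-20}d-2 .\qquad\square$$

### 3.2 How to reply

We need a decomposition $z=x+s$ whose nonzero terms satisfy $R_+<D_+$. It would suffice to project onto a cone that contains an ellipsoid around $\hat x_+$, and whose polar contains an ellipsoid around $\hat s_+$. No such cone exists, since the two ellipsoids contain pairs with positive scalar product.

They become consistent once they are pulled back along $e$. The intermediate value theorem then shows how to share this displacement between them so that it costs nothing for the query at hand.

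**Proposition 3.3** *Consider a state admissible at stage $k$, a point $z\in E$, and vectors $v,w$ given by Proposition 3.2. The state can be extended to one that is admissible at stage $k+1$ and whose compatible cones all give the same reply at $z$.*

**Proof.** *Step 1: two ellipsoids.* Put
$$\begin{aligned}\mathcal E&=\{u:\ u_0=0,\ \ \|u_1\|^2+d\|u_2\|^2+\langle u,\hat s_+\rangle^2/a^2\le\beta^2a^2\},\\ \mathcal E'&=\{u:\ u_3=0,\ \ \|u_2\|^2+d\|u_1\|^2+\langle u,\hat x_+\rangle^2/a^2\le\beta^2a^2\}.\end{aligned}$$
When $u_0=0$, we have
$$\langle s,u\rangle=\langle s_1+\omega s_3P_+,u_1\rangle+\langle s_2-s_3Q_+,u_2\rangle+s_3\langle\hat s_+,u\rangle .$$
So the support function of $\mathcal E$ is the margin $R_+$ of polar vectors. By the symmetry, that of $\mathcal E'$ is the margin $R_+$ of primal vectors.

For $\tau\in[0,1]$, define
$$G_\tau=\hat x_+-\tau ae+\mathcal E,\qquad G'_\tau=\hat s_+-(1-\tau)ae+\mathcal E' .$$
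Let $g\in G_\tau$ and $g'\in G'_\tau$. Using (5), $\|e\|^2=2$ and $\omega\le1/4$, we get
$$\langle g,g'\rangle\le a^2\big[-(1-\omega)+2\tau(1-\tau)+2\beta+\sqrt2\,\beta+\beta^2\big]<0 .$$

By (9), the vectors of $\mathcal X$ have negative scalar products with $G'_\tau$, and those of $\mathcal S$ have negative scalar products with $G_\tau$. Every $g\in G_\tau$ has $g_0=1$ and $\|g\|\le\frac32+\sqrt2+3\beta\le4$. So by (b), the patches also have negative scalar products with $G_\tau$.

By compactness there is $\delta>0$, independent of $\tau$, such that these strict inequalities survive when $G_\tau$ and $G'_\tau$ are both enlarged by $\delta\mathbb B$.

*Step 2: choice of $\tau$.* Let $C_\tau$ be the convex cone generated by the patches and by $G'_\tau+\delta\mathbb B$. Step 1 and (a) give
$$C_\tau^\circ\supset\mathcal X\cup(G_\tau+\delta\mathbb B).$$

Since $\mathcal X$ spans $E$, the sum of its vectors has a negative scalar product with every generator of $C_\tau$. The convex hull of the generators is thus a compact set that avoids $0$. It depends continuously on $\tau$ in the Hausdorff distance. Hence $C_\tau$ is closed and varies continuously with $\tau$, and so does the projection of $z$ onto it ([RW98, Chap. 4]).

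Let $z=x_\tau+s_\tau$ be the Moreau decomposition with $x_\tau\in C_\tau^\circ$ and $s_\tau\in C_\tau$. Since $z\perp e$, we can define the continuous function
$$\psi(\tau)=\langle s_\tau,e\rangle=-\langle x_\tau,e\rangle .$$
Take $\tau=0$ if $\psi(0)\ge0$. Failing that, take $\tau=1$ if $\psi(1)\le0$. In the remaining case, take a zero of $\psi$. In all three cases
$$\tau\psi(\tau)\le0\le(1-\tau)\psi(\tau).$$

Write $x,s$ for the corresponding vectors. The inclusions $G_\tau+\delta\mathbb B\subset C_\tau^\circ$ and $G'_\tau+\delta\mathbb B\subset C_\tau$ yield
$$\begin{aligned}R_+(s)-D_+(s)&\le \tau a\psi(\tau)-\delta\|s\|\le-\delta\|s\|,\\ R_+(x)-D_+(x)&\le-(1-\tau)a\psi(\tau)-\delta\|x\|\le-\delta\|x\|.\end{aligned} \tag{11}$$

*Step 3: the new state.* If $x\ne0$, append $x$ to $\mathcal X$. This preserves (a), because $x\in C_\tau^\circ$. If $s=0$, we add nothing else. Every compatible cone then contains $z$, so the reply is $z$, with no germ.

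Suppose that $s\neq0$. Each generator of $C_\tau$ lies in a ball contained in $C_\tau$, and hence so does $s$. The vectors of $C_\tau^\circ$ orthogonal to $s$ therefore lie on a single ray. If the new list $\mathcal X$ contains such vectors, let $\bar x$ be their unit direction. Otherwise let $\bar x=0$. In both cases $x\in\mathbb R_+\bar x$.

For a small $\delta'>0$, append $s+12\delta'e_0$ to $\mathcal S$, with the patch
$$\{s+h:\ h\perp\bar x,\ \|h\|\le\delta'\}-\delta'\bar x+\delta'\mathbb B .$$
This set lies within $3\delta'$ of $s$, which gives (b). Its scalar products with $\bar x$ are nonpositive. The vectors of $\mathcal X$ outside $\mathbb R_+\bar x$ have negative scalar products with $s$. So for small $\delta'$, the set avoids $0$ and (a) holds.

Now let $\|z'-z\|\le\delta'$. Write $z'=s+h+t\bar x$ with $h\perp\bar x$, $\|h\|\le\delta'$ and $t\ge-\delta'$. Then
$$z'=t^+\bar x+(s+h+t^-\bar x)$$
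is an orthogonal decomposition whose second term lies in the patch. For every compatible cone, the projection therefore agrees near $z$ with the projection onto $\mathbb R_+\bar x$. This fixes both the value and the germ.

Finally, we check (c) and (d) at stage $k+1$. Condition (c) holds for the old vectors by (9). It holds for the new ones by (11), since adding $12\delta'e_0$ to $s$ leaves its margin unchanged and lowers its slack by only $12\delta'$. At most two vectors were added, each with ratio below $1$, so (d) follows from Proposition 3.2. $\square$

### 3.3 From the replies to the lower bound

**Proof of Theorem 1.1.** Run the method on the data (3). After $k$ replies it proposes $x^k$ and makes a new query. Let $\tilde P_k$ be $d$ times the block $u_1$ of $x^k$, and put $o_k=\tilde P_k-P_k$.

Apply Proposition 3.2 to the component of the query in $E$. As given vectors, take the $o_j$ with $k-L<j\le k$ and the $v_j$ with $k-L<j<k$, where $j\ge0$. Then reply according to Proposition 3.3. This defines an infinite run.

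Let $(\hat x_\infty,\hat s_\infty)$ be the limit of the candidate pairs. Let $\mathcal K_0$ be the closed convex cone generated by $\hat x_\infty$ and all the primal vectors ever listed. It has nonempty interior.

Slacks are positive at every stage, so they are nonnegative in the limit. Together with (a), (b) and $\langle\hat x_\infty,\hat s_\infty\rangle=0$, this shows that $\mathcal K_0^\circ$ contains $\hat s_\infty$ and all the patches. Thus $\mathcal K_0$ is compatible with every state, and the run we built is the run of the method on this cone.

By Lemma 2.1, the problem is in $\mathcal C(d,d^2)$, and
$$\|x^k-x^*\|\ge\omega\|P_\infty-P_k-o_k\| .$$
Cut the series $P_\infty-P_k=\sum_{i\ge k}a_iv_i$ into consecutive sums $B_0,B_1,\dots$ of $L$ terms each. The terms within each sum are orthogonal, so
$$\|B_0\|=q^k\sqrt{1-q^{2L}},\qquad\|B_j\|=q^{jL}\|B_0\| .$$
Moreover $B_0\perp o_k$. Using (4),
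$$\|P_\infty-P_k-o_k\|\ge\|B_0\|-\sum_{j\ge1}\|B_j\|\ge\tfrac23\|B_0\|\ge\tfrac12q^k .$$
This proves (2) with $\Gamma=2^{27}$.

For a finite horizon $k_0$, use instead the polyhedral cone generated by $\hat x_\infty$ and the list $\mathcal X$ of stage $k_0$. It is contained in $\mathcal K_0$, so it is compatible with the state of stage $k_0$. By Lemma 2.1 it has the same solution. $\square$

## 4 Matching dual algorithms

In this section the problem belongs to $\mathcal C(m,\kappa)$, and $f^*=f(y^*)$. One call at $c+\mathcal A^*y$ gives $x(y)$, $f(y)$ and $\nabla f(y)$.

### 4.1 From dual gap to primal error

**Lemma 4.1** *For every $y$, we have $\|x(y)-x^*\|^2\le2(f(y)-f^*)$.*

**Proof.** The Lagrangian at $y$ is 1-strongly convex in $x$. Its minimum over $\mathcal K$, attained at $x(y)$, is $\frac12\|c\|^2-f(y)$. Its value at the feasible point $x^*$ is the optimal value $\frac12\|c\|^2-f^*$. $\square$

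We use three known results.

- **Accelerated gradient method** ([Nes04]; [BT09, Theorem 4.4]). If $f$ is convex with 1-Lipschitz gradient, then $j$ gradient evaluations starting from $y^0$ give a point $y$ with $f(y)-f^*\le2\|y^0-y^*\|^2/(j+1)^2$.
- **Grünbaum's inequality for log-concave densities** [LV07]. A half-space that contains the centroid carries at least a fraction $1/e$ of the mass.
- **Šidák's inequality** [Sid67]. The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

### 4.2 How to exploit few constraints

The usual analysis of the center of gravity method gives a gap $e^{-\Omega(k/m)}$. Theorem 1.2 requires an additional factor $m^{-2}$. We obtain it by coupling centroids with gradient steps. The coupling follows [AZO17], and another combination of cuts and gradient steps appears in [BL16].

**Algorithm 4.2 (Accelerated center of gravity)** *Let $u$ be the result of $m$ accelerated gradient steps from $0$. Put $U=f(u)$ and*
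$$\Omega=\{(y',t)\in\mathbb R^m\times\mathbb R:\ \|y'\|\le3,\ t\ge U-2/m^2\}.$$
*Repeat the following while the density $((U-t)^+)^m$ has positive mass $W$ on $\Omega$:*

*(i) compute the centroid $(\bar y,\bar t)$ of this density on $\Omega$;*

*(ii) at $y=(1-\frac1m)u+\frac1m\bar y$, compute $f(y)$ and $g=\nabla f(y)$;*

*(iii) intersect $\Omega$ with $\{t\ge\ell(y')\}$, where $\ell(y')=f(y)+\langle g,y'-y\rangle-\frac m2\|g\|^2$;*

*(iv) put $U'=f(y)-\frac12\|g\|^2$, and replace $(u,U)$ by $(y-g,U')$ if $U'<U$.*

**Theorem 4.3** *Let $f$ be convex on $\mathbb R^m$, with 1-Lipschitz gradient and a minimizer in $\mathbb B$. After $j$ iterations of Algorithm 4.2,*
$$f(u)-f^*\le154\,m^{-2}e^{-j/(14m)}.$$
*If the algorithm stops, then $u$ is optimal.*

**Proof.** Since $f(y-g)\le U'$, we always have $f(u)\le U$. The quantity $\Delta=U-f^*$ lies in $[0,2/m^2]$.

*The mass decreases.* We have $\bar y-y=(m-1)(y-u)$ and $\langle g,y-u\rangle\ge f(y)-U$. Hence
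$$\ell(\bar y)\ge U-m(U-U').$$
If $m(U-U')\le U-\bar t$, then $\ell(\bar y)\ge\bar t$, and step (iii) removes at least a fraction $1/e$ of the mass.

Otherwise, step (iv) multiplies the density by at most $(1-1/m)^m\le1/e$ on the half-space $\{t\ge\bar t\}$. This half-space carries at least a fraction $1/e$ of the mass. In both cases, $W$ is multiplied by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

*The mass controls the gap.* Suppose that $\Delta>0$ after $j$ iterations, and let $g_1,\dots,g_j$ be the gradients seen. Let $S$ be the set of $h\in\mathbb R^m$ such that
$$\|h\|_\infty\le\sqrt{m\Delta},\qquad|\langle g_i,h\rangle|\le\|g_i\|\sqrt{m\Delta}\quad(i\le j).$$
For $h\in S$ we have $\|y^*+h\|\le1+\sqrt2\le3$, and
$$\ell_i(y^*+h)\le f^*+\|g_i\|\sqrt{m\Delta}-\tfrac m2\|g_i\|^2\le f^*+\tfrac\Delta2 .$$
The initial lower bound on $t$ is at most $f^*$. So $\Omega$ contains $(y^*+S)\times[f^*+\frac\Delta2,U]$, and
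$$W\ge\operatorname{vol}(S)\,\frac{(\Delta/2)^{m+1}}{m+1}.$$

Consider the centered Gaussian measure with covariance $\frac{m\Delta}4I$. Each of the $j+m$ slabs that define $S$ has measure at least $0.95$. Šidák's inequality and the maximum of the Gaussian density give
$$\operatorname{vol}(S)\ge(\pi m\Delta/2)^{m/2}\,0.95^{\,j+m}\ge(m\Delta)^{m/2}e^{-j/16}.$$
In particular $W>0$, which proves the last assertion.

The initial mass is $\operatorname{vol}(3\mathbb B)(2/m^2)^{m+1}/(m+1)$, and $\operatorname{vol}(3\mathbb B)\le(154/m)^{m/2}$. Comparing the upper and lower bounds on $W$ gives
$$\Big(\frac{m^2\Delta}{154}\Big)^{5m/2}\le\Big(\frac{m^2\Delta}{154}\Big)^{m/2}\Big(\frac{m^2\Delta}{4}\Big)^{m+1}\le e^{-3j/16}.$$
The result follows, since $3/40\ge1/14$. $\square$

### 4.3 The two bounds meet

**Proof of Theorem 1.2.** *Lower bound.* Take $d=\max\{4,\lfloor\min\{k,N\}\rfloor\}$, so that $d\le m$ and $d^2\le\kappa$. Add to problem (3) $m-d$ coordinates that are free in the cone, each with the constraint that it vanish. This turns a problem of $\mathcal C(d,d^2)$ into an equivalent problem of $\mathcal C(m,\kappa)$, so Theorem 1.1 applies. We conclude from $d\le4\min\{k,N\}$ and $k/d\le1+2k/N$.

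*Upper bound.* For $k\le2$, return $x(0)$, whose error is at most $1$. For $k\ge3$, keep the last call to compute $x(y)$ at the final dual point, and apply Lemma 4.1.

Suppose that $N=\sqrt\kappa$, and put $j=\lfloor(k-1)/2\rfloor\ge k/4$. By strong convexity, a run of $\lceil4\sqrt\kappa\rceil$ accelerated steps halves the distance to $y^*$. Spend at most $j$ calls on successive runs of this length, then $j$ calls on one last run. The primal error is at most
$$\frac2{j+1}\,2^{-\lfloor j/\lceil4\sqrt\kappa\rceil\rfloor}.$$

Suppose that $N=m$. If $k\le4m$, then $k-1$ accelerated steps give an error of at most $2/k$. Otherwise run Algorithm 4.2 for $k-m-2\ge k/2$ iterations. The error is then at most $(18/m)\,e^{-k/(56m)}$.

Each of these bounds has the required form. $\square$

## 5 A consequence and possible extensions

### 5.1 Smooth convex minimization in fixed dimension

The same arguments remove the logarithmic gap in the finite-dimensional bound recalled in Subsection 1.1.

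**Corollary 5.1** *Let $m\ge4$, $16\le\kappa\le\infty$, $k\ge1$ and $N=\min\{m,\sqrt\kappa\}$. Consider the $(1/\kappa)$-strongly convex functions on $\mathbb R^m$ with 1-Lipschitz gradient and a minimizer in $\mathbb B$. For deterministic methods that make $k$ evaluations of $(f,\nabla f)$, the best worst-case gap $f(y)-f^*$ is*
$$\frac{\Theta(1)}{\min\{k,N\}^2}\,e^{-\Theta(k/N)} .$$

**Proof.** Such a method, followed by one call to compute $x(y)$, is a black-box method. So the lower bound follows from Theorem 1.2 and Lemma 4.1. The estimates of the dual gap in Section 4 use only the stated properties of $f$, and they give the upper bound. $\square$

### 5.2 What is not covered

**Randomized methods.** The construction chooses $v$ and $w$ after seeing each query. It gives no lower bound for randomized methods.

**Special cones.** The hard cone is built for the given method. The theorems do not restrict methods that exploit a known cone, such as the semidefinite one. They also leave room for eventual superlinear convergence on each polyhedral cone. However, Theorem 1.1 shows that its onset cannot be bounded in terms of $m$, $p$ and $\kappa$ alone.

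**Constants and arithmetic cost.** The constants in the lower bound are very large, and we have not tried to reduce them. Algorithm 4.2 is optimal only in its number of projections, since the computation of centroids is not counted.
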